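# Random Neural Network Expressivity via Compactly Supported Ridgelet Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random neural networks (RaNNs) train only their output layer, and their use as PDE solvers calls for error bounds in space-time Sobolev norms. Mehmood and Gonon proved that RaNNs with heavy-tailed hidden weights give unbiased approximations in these norms at the rate $N^{-1/2}$. We give a short, self-contained proof of their theorem. We choose the ridgelet profile to have compact support, which confines the ridgelet transform to a cone. The variance bound then takes one application of Plancherel's theorem, and the integral representation follows from Fubini's theorem and Fourier inversion. The same argument removes the spectral hypothesis on the activation and, for heavier-tailed biases, lowers the regularity required of the target.

## 1 Introduction

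Solutions of evolution equations usually have different regularity in time and in space, so error bounds for neural solvers are naturally stated in mixed norms $H^p_tH^q_x$. Mehmood and Gonon [7, Theorem 3.4] proved such a bound for networks whose hidden weights are sampled once and then frozen. Every $u\in H^{p+s_1}_tH^{q+s_2}_x$ with $s_1>3/2$ and $s_2>(d+2)/2$ has an unbiased RaNN estimator of width $N$ whose mean squared $H^p_tH^q_x$ error is $O(1/N)$. They use this to bound PDE residuals for the porous medium and compressible Navier–Stokes equations.

Their proof has two substantial ingredients. The first is an integral representation, taken from the ridgelet theory of Lizorkin distributions [12]. The second is a weighted $L^2$ estimate for the ridgelet transform, where the difficulty is the weight $1+b^2$ in the bias. They convert this weight into a frequency derivative. This leads to three separate integrals and to Sobolev estimates for the products $tu$ and $xu$.

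In this paper we avoid both ingredients. If the target and the ridgelet profile have compact support, the transform at the weight $w$ and bias $b$ vanishes unless $|b|\lesssim 1+\|w\|$. The factor $1+b^2$ is then dominated by $1+\|w\|^2$, and the estimate becomes a change of variables. The estimate also makes the transform integrable, so the representation can be checked directly.

### 1.1 Related Works

Ridgelet representations are due to Murata [8] and Candès [2], and were extended to distributional activations by Sonoda and Murata [12]. The Fourier slice formula and the rescaling used below are standard; see Sonoda, Ishikawa and Ikeda [11]. Sampling an integral representation is Maurey's argument, used for networks in [1, 10] and for RaNNs in [3, 9]. We keep the plan of [7], which is to extend, represent and sample, and our extension and sampling steps are essentially theirs. The condition that the activation be bounded and non-constant goes back to Hornik [4].

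Closest to our argument is that of Hu and Wu [5, Theorem 4.3]. They bound a weighted $L^1$ norm of the ridgelet transform by a Barron norm. Their profile is band-limited, and they estimate the region $|b|\lesssim\|w\|$ and its complement separately, both by pointwise bounds. Our choice of profile makes the contribution of the complement zero, and we use Plancherel's theorem on what remains. We borrow their tail estimate in Appendix A.5, to compare constants with [7]. A bounded bias range is also combined with Plancherel's theorem by Mao, Siegel and Xu [6], for ReLU$^k$ networks.

### 1.2 Contributions

1. **A short proof of the RaNN approximation bound:** We prove [7, Theorem 3.4] with the same sampling law, regularity assumptions and rate (Theorem 3.6 with $\gamma=1$). We use only basic Fourier analysis and the Sobolev extension theorem. Proposition 3.7 also recovers the particular constant of [7].
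2. **Weaker hypotheses:** The activation needs only to be non-constant and bounded together with its derivatives up to order $p+q$. With a heavier-tailed bias, the conditions $s_1>1$ and $s_2>(d+1)/2$ suffice.

## 2 Preliminaries

### 2.1 Random Neural Networks

Let $d\ge1$ and $n=d+1$. We write $z=(t,x)$ and $w=(\tau,a)$ for points of $\mathbb R\times\mathbb R^d=\mathbb R^n$.

**Definition 2.1.** A RaNN of width $N$ with activation $\sigma$ is a random function
$$
u_N(z)=\sum_{i=1}^N W_i\,\sigma(w_i\cdot z-b_i), \tag{1}
$$
where the hidden parameters $\theta_i=(w_i,b_i)$ are i.i.d. and the real numbers $W_i$ are measurable functions of them.

### 2.2 Ridgelet transform

We use the convention $\widehat f(\xi)=\int e^{-i\xi\cdot z}f(z)\,dz$. Let $f\in L^1(\mathbb R^n)$, and let $\psi$ be continuous with $\psi,\widehat\psi\in L^1(\mathbb R)$. The ridgelet transform of $f$ is
$$
\mathcal R_\psi f(w,b):=\int_{\mathbb R^n}f(z)\,\psi(w\cdot z-b)\,dz
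=\frac1{2\pi}\int_{\mathbb R}\widehat\psi(\omega)\,\widehat f(-\omega w)\,e^{-i\omega b}\,d\omega. \tag{2}
$$
The second equality follows from Fourier inversion for $\psi$ and Fubini's theorem.

### 2.3 Notation and structure of the paper

We put $\langle y\rangle=(1+\|y\|^2)^{1/2}$ and equip $H^P(\mathbb R;H^Q(\mathbb R^d))$ with the norm
$$
\|f\|_{P,Q}^2=\int_{\mathbb R^n}|\widehat f(\tau,a)|^2\langle\tau\rangle^{2P}\langle a\rangle^{2Q}\,d\tau\,da .
$$
Throughout, $D\subset\mathbb R^d$ is a bounded Lipschitz domain, $\Omega=(0,T)\times D$ and $H^p_tH^q_x=H^p(0,T;H^q(D))$. For integer orders, the squared norm of $v$ in this space is $\sum_{\ell\le p,\,|\alpha|\le q}\|\partial_t^\ell\partial_x^\alpha v\|_{L^2(\Omega)}^2$. Section 3 states the results, and Appendix A contains all proofs.

## 3 RaNN approximation in mixed Sobolev norms

### 3.1 An integral representation with a compactly supported profile

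**Definition 3.1.** For $k\in\mathbb N_0$, let $\mathcal B_k$ consist of the $k$ times differentiable Borel functions $\sigma:\mathbb R\to\mathbb R$ that are not almost everywhere constant and satisfy
$$
S_k(\sigma):=\max_{0\le j\le k}\,\sup_{y}|\sigma^{(j)}(y)|<\infty .
$$

The class $\mathcal T_k$ of [7] requires this boundedness too. It also requires, for some $\beta\in\mathbb N_0$, that $\zeta^\beta\widehat\sigma(\zeta)$ be continuous near $0$ and that
$$
\int\zeta^{2l+\beta}\,\widehat\sigma(\zeta)\,e^{-\zeta^2/2}\,d\zeta\ne0\qquad\text{for all }l\in\mathbb N_0. \tag{3}
$$
Constants violate (3) at $l=1$, so $\mathcal T_k\subset\mathcal B_k$.

**Definition 3.2.** A continuous real function $\psi\in L^1(\mathbb R)$ is a *profile for $\sigma$* if $\widehat\psi$ and $|\omega|^{-n}\widehat\psi$ are integrable, and the function
$$
\eta_\psi(y):=(2\pi)^{n-1}\int_{\mathbb R}|\omega|^{-n}\,\widehat\psi(\omega)\,e^{i\omega y}\,d\omega
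$$
is integrable with $\int\eta_\psi\,\sigma=1$.

**Lemma 3.3.** *For every $\sigma\in\mathcal B_0$ and every integer $m>n$, there is $\varphi\in C_c^\infty(\mathbb R)$ such that $\psi=\varphi^{(m)}$ is a profile for $\sigma$.*

**Proposition 3.4.** *Let $\psi$ be a profile for $\sigma\in\mathcal B_0$. Suppose that $f$ is continuous and that $f$, $\widehat f$ and $\mathcal R_\psi f$ are integrable. Then for every $z\in\mathbb R^n$,*
$$
f(z)=\iint\mathcal R_\psi f(w,b)\,\sigma(w\cdot z-b)\,db\,dw. \tag{4}
$$

The proofs are in Appendices A.1 and A.2.

### 3.2 A weighted Parseval bound

The next lemma controls the variance of the estimator. It is proved in Appendix A.3.

**Lemma 3.5.** *Let $P,Q,\gamma\ge0$. Let $f\in L^2(\mathbb R^n)$ be supported in $\{\|z\|\le\rho\}$, and let $\psi\in C_c^\infty(\mathbb R)$ be supported in $[-r,r]$. Then*
$$
\iint|\mathcal R_\psi f(w,b)|^2\,\langle\tau\rangle^{2P}\langle a\rangle^{2Q}\langle b\rangle^{2\gamma}\,db\,dw\le\Lambda_\psi\,\|f\|_{P+\gamma,Q+\gamma}^2, \tag{5}
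$$
*where $\Lambda_\psi:=(1+r+\rho)^{2\gamma}B_\psi$ and*
$$
B_\psi:=\frac1{2\pi}\int_{\mathbb R}|\widehat\psi(\omega)|^2\,|\omega|^{-n}\max(1,|\omega|^{-1})^{2(P+Q+\gamma)}\,d\omega .
$$

For $\psi=\varphi^{(m)}$ we have $|\widehat\psi(\omega)|\le\|\varphi\|_{L^1}|\omega|^m$. Hence $B_\psi$ is finite whenever
$$
m\ge M:=P+Q+\gamma+n/2. \tag{6}
$$

### 3.3 Approximation error bounds

**Theorem 3.6.** *Let $p,q\ge0$, $k=\lceil p+q\rceil$ and $\sigma\in\mathcal B_k$. Let $\gamma>1/2$, $s_1>\gamma+1/2$ and $s_2>\gamma+d/2$. Draw the hidden parameters from the probability density*
$$
\Pi(\tau,a,b)=C_\Pi^{-1}\,(1+\tau^2)^{-(s_1-\gamma)}\,(1+\|a\|^2)^{-(s_2-\gamma)}\,(1+b^2)^{-\gamma},
$$
*where $C_\Pi$ is the normalising constant. For every $u\in H^{p+s_1}_tH^{q+s_2}_x$ and $N\ge1$, there are output weights such that the network (1) satisfies $\mathbb E\,u_N=u$ on $\Omega$ and*
$$
\mathbb E\,\|u-u_N\|_{H^p_tH^q_x}^2\le\frac{C_\Omega\,C_\Pi\,S_k(\sigma)^2\,T|D|\,\Lambda_\psi}{N}\,\|u\|^2_{H^{p+s_1}_tH^{q+s_2}_x}. \tag{7}
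$$
*Here $C_\Omega$ depends only on $\Omega$ and the Sobolev orders. The finite constant $\Lambda_\psi$ is that of Lemma 3.5 with $P=p+s_1-\gamma$ and $Q=q+s_2-\gamma$, for a radius $\rho$ depending only on $\Omega$ and a profile $\psi\in C_c^\infty(\mathbb R)$ independent of $u$ and $N$.*

The proof is in Appendix A.4. For $\gamma=1$, the density $\Pi$ and the conditions $s_1>3/2$, $s_2>(d+2)/2$ are exactly those of [7, Theorem 3.4]. The profile-dependent factor $\Lambda_\psi$ takes the place of their factor $(p+1)\binom{q+d}{d}\mathcal L_\psi$, where
$$
\mathcal L_\psi=(4\pi+\|\psi\|_{L^2}^2)(1+4K_{T,R})+2(M+1)^2(4\pi+\|\psi'\|_{L^2}^2)
$$
and $K_{T,R}>0$ depends on the domain and the orders.

The statements in [7] assert only that a suitable $\psi$ exists, while the proofs there use a particular profile $\psi_G$ built from a Gaussian. The following supplement, proved in Appendix A.5, gives the bound with that profile as well.

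**Proposition 3.7.** *Let $\gamma=1$ and $\sigma\in\mathcal T_k$. Then Theorem 3.6 holds with $\Lambda_\psi$ replaced by $\|\psi_G\|_{L^2}^2$, and hence also with $\Lambda_\psi$ replaced by $(p+1)\binom{q+d}{d}\mathcal L_{\psi_G}$. The constant $C_\Omega$ still depends only on $\Omega$ and the Sobolev orders.*

*Remark 3.8 (Regularity of the target).* Given $s_1>1$ and $s_2>(d+1)/2$, Theorem 3.6 applies with any $\gamma>1/2$ close enough to $1/2$. Half a derivative in each of the two thresholds of [7] can therefore be saved by replacing the Cauchy law of the bias with a heavier-tailed one.

## 4 Conclusion

With a compactly supported profile, the approximation theorem of Mehmood and Gonon reduces to a support observation, Plancherel's theorem and Fourier inversion. The proof also explains the regularity assumptions. The orders $1/2$ in time and $d/2$ in space make the law of $w$ normalisable. The remaining $\gamma$ derivatives pay for biases of size comparable to $\|w\|$. Like the argument of [7], ours needs $1/\Pi$ to grow polynomially, so it does not cover Gaussian hidden weights.

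## A Proofs

### A.1 Proof of Lemma 3.3

For $\varphi$ in the Schwartz space $\mathcal S(\mathbb R)$, put $U\varphi=\eta_{\varphi^{(m)}}$. Its Fourier transform is $(2\pi)^n(i\omega)^m|\omega|^{-n}\widehat\varphi(\omega)$. Since $m>n$, this depends continuously on $\varphi$ as an element of $H^1(\mathbb R)$. Cauchy–Schwarz and Plancherel give $\|g\|_{L^1}\le\|\widehat g\|_{H^1}$, so $F(\varphi):=\int\sigma\,U\varphi$ is a continuous linear functional on $\mathcal S(\mathbb R)$.

Suppose that $F$ vanishes on $C_c^\infty(\mathbb R)$. By density it vanishes on $\mathcal S(\mathbb R)$. The range of $U$ contains every $g$ with $\widehat g\in C_c^\infty(\mathbb R\setminus\{0\})$, so $\widehat\sigma$ is supported in $\{0\}$. Then $\sigma$ is almost everywhere a polynomial, and this polynomial is constant because $\sigma$ is bounded. This is a contradiction.

Hence $F(\varphi)\ne0$ for some $\varphi\in C_c^\infty(\mathbb R)$, which we may take real by linearity. Then $U\varphi$ is real, and $\varphi/F(\varphi)$ has the required property. ∎

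### A.2 Proof of Proposition 3.4

Fix $z\in\mathbb R^n$ and $y\in\mathbb R$. By (2), the substitution $\xi=-\omega w$ and Fourier inversion,
$$
\int\mathcal R_\psi f(w,w\cdot z-y)\,dw
=\frac1{2\pi}\int|\omega|^{-n}\widehat\psi(\omega)e^{i\omega y}\,d\omega\int\widehat f(\xi)e^{i\xi\cdot z}\,d\xi
=\eta_\psi(y)f(z).
$$
Fubini's theorem applies because $|\omega|^{-n}\widehat\psi$ and $\widehat f$ are integrable.

Now substitute $b=w\cdot z-y$ on the right of (4). Since $\mathcal R_\psi f$ is integrable and $\sigma$ is bounded, we may integrate in $w$ first. The result is $f(z)\int\eta_\psi\sigma=f(z)$. ∎

### A.3 Proof of Lemma 3.5

**Step 1: support.** If $\mathcal R_\psi f(w,b)\ne0$, then $|w\cdot z-b|\le r$ for some $\|z\|\le\rho$. Hence $\langle b\rangle\le c\langle w\rangle$ with $c=1+r+\rho$.

**Step 2: Plancherel and scaling.** Put $\mu(w)=\langle\tau\rangle^{2P}\langle a\rangle^{2Q}\langle w\rangle^{2\gamma}$. For $\omega\neq0$,
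$$
\mu(\xi/\omega)\le\max(1,|\omega|^{-1})^{2(P+Q+\gamma)}\mu(\xi).
$$
Applying Plancherel's theorem in $b$ to (2) and substituting $\xi=-\omega w$, we obtain
$$
\begin{aligned}
\iint_{\langle b\rangle\le c\langle w\rangle}|\mathcal R_\psi f|^2\langle\tau\rangle^{2P}\langle a\rangle^{2Q}\langle b\rangle^{2\gamma}\,db\,dw
&\le\frac{c^{2\gamma}}{2\pi}\iint|\widehat\psi(\omega)|^2\,|\widehat f(-\omega w)|^2\mu(w)\,dw\,d\omega\\
&\le c^{2\gamma}B_\psi\int|\widehat f(\xi)|^2\mu(\xi)\,d\xi .
\end{aligned} \tag{8}
$$
Since $\langle w\rangle\le\langle\tau\rangle\langle a\rangle$, the last integral is at most $\|f\|_{P+\gamma,Q+\gamma}^2$. ∎

### A.4 Proof of Theorem 3.6

**Step 1: extension.** A bounded Lipschitz domain has a linear extension operator that is bounded on $H^s$ for every integer $s\ge0$ [13, Chapter VI, Theorem 5], and hence for every real $s\ge0$ by interpolation. Take such operators for $(0,T)$ and for $D$, multiply each by a smooth cut-off equal to $1$ on its domain, and form their tensor product. This extends $u$ to a function $f$ supported in a fixed ball $\{\|z\|\le\rho\}$, $\rho\ge1$, with
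$$
\|f\|_{p+s_1,q+s_2}^2\le C_\Omega\|u\|_{H^{p+s_1}_tH^{q+s_2}_x}^2. \tag{9}
$$
As $s_1>1/2$ and $s_2>d/2$, Cauchy–Schwarz gives $\widehat f\in L^1$. We take the continuous representatives of $f$ and $u$.

**Step 2: the unbiased estimator.** The number $M$ in (6) exceeds $n$, because $P>1/2$ and $Q>d/2$. Take $\psi$ from Lemma 3.3 with $m=\lceil M\rceil$. By (5),
$$
J:=\iint\frac{|\mathcal R_\psi f|^2}{\Pi}\,\langle\tau\rangle^{2p}\langle a\rangle^{2q}\,db\,dw\le C_\Pi\Lambda_\psi\|f\|_{p+s_1,q+s_2}^2<\infty. \tag{10}
$$
Since $\Pi$ is a probability density, Cauchy–Schwarz gives $\|\mathcal R_\psi f\|_{L^1}^2\le J$. Thus Proposition 3.4 applies. For $\theta=(w,b)$ write $\Phi_\theta(z)=\sigma(w\cdot z-b)$, and set
$$
W_i=\frac{\mathcal R_\psi f(\theta_i)}{N\,\Pi(\theta_i)},\qquad X_i=NW_i\,\Phi_{\theta_i},\qquad u_N=\frac1N\sum_{i=1}^NX_i .
$$
By (4), $\mathbb E\,X_i(z)=u(z)$ for every $z\in\Omega$.

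**Step 3: the norm of one neuron.** Let $H=H^p_tH^q_x$ and $S=S_k(\sigma)$. For integers $p,q$, we have $|\partial_t^\ell\partial_x^\alpha\Phi_\theta|\le S|\tau^\ell a^\alpha|$ whenever $\ell\le p$ and $|\alpha|\le q$. Summing the squares and using the multinomial theorem gives
$$
\|\Phi_\theta\|_H^2\le S^2\,T|D|\,\langle\tau\rangle^{2p}\langle a\rangle^{2q}. \tag{11}
$$

For non-integer orders, let $g=\chi\Phi_\theta$, where $\chi\in C_c^\infty(\mathbb R^n)$ is fixed and equals $1$ on $\Omega$. The Leibniz rule bounds $\|g\|_{0,0}$, $\|g\|_{k,0}$ and $\|g\|_{0,k}$ by $CS$, $CS\langle\tau\rangle^k$ and $CS\langle a\rangle^k$ respectively. Hölder's inequality gives
$$
\|g\|_{p,q}\le\|g\|_{0,0}^{1-(p+q)/k}\|g\|_{k,0}^{p/k}\|g\|_{0,k}^{q/k}\le CS\langle\tau\rangle^p\langle a\rangle^q .
$$
So (11) holds up to a constant, which we absorb in $C_\Omega$.

**Step 4: the variance.** By (11), $\mathbb E\|X_i\|_H^2\le S^2T|D|\,J$. Pairings with functions in $L^2(\Omega)$ are dense in the dual of the separable Hilbert space $H$. Fubini's theorem therefore shows that the $X_i$ are $H$-valued random variables with mean $u$. They are i.i.d., so
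$$
\mathbb E\|u-u_N\|_H^2=\frac{\mathbb E\|X_1\|_H^2-\|u\|_H^2}{N}\le\frac{S^2\,T|D|\,J}{N}.
$$
Combining this with (9) and (10) proves (7). ∎

### A.5 Proof of Proposition 3.7

Let $G(y)=e^{-y^2/2}$. Up to a factor of modulus one, the normalised profile of [7] is given by
$$
\widehat{\psi_G}(\omega)=(2\pi)^{-n}|\omega|^n\,\widehat\eta(\omega),\qquad\eta=\frac{G^{(j)}}{\int G^{(j)}\sigma},
$$
where $j=2l+\beta$ is chosen so that $\nu:=n+j\ge M$. The denominator is non-zero by (3). We have $\mathcal L_{\psi_G}\ge\|\psi_G\|_{L^2}^2$. This remains true if, as in [7], $\mathcal L$ is evaluated before normalising and then divided by the squared modulus of the normalising constant.

Write $\psi=\psi_G$. Appendix A.4 uses only two facts about $\psi$: it is a profile, and (5) holds. We check both, with $C\|\psi\|_{L^2}^2$ in place of $\Lambda_\psi$. Below, $C$ depends only on $M$, $n$ and $\rho$.

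**Step 1: size of the profile.** Put $\kappa=M+3/4$. We claim that
$$
B_\psi\le3\|\psi\|_{L^2}^2,\qquad|\psi(y)|\le C\|\psi\|_{L^2}\,|y|^{-\kappa}. \tag{12}
$$
Both inequalities are homogeneous in $\psi$, so we may rescale to $|\widehat\psi(\omega)|=|\omega|^\nu G(\omega)$. Then $\|\psi\|_{L^2}^2=\Gamma(\nu+\frac12)/(2\pi)\ge1/(2\pi)$. Splitting the integral at $|\omega|=1$ gives $B_\psi\le1/\pi+\|\psi\|_{L^2}^2$, which proves the first inequality.

For the second, note that $|\psi(y)|\le\big|\int_0^\infty s^\nu G(s)e^{is|y|}\,ds\big|$. Rotate the ray of integration by the angle $\delta=\nu^{-1/2}<\pi/4$, and use $e^{-v}\le Cv^{-\kappa}$ for $v>0$. This gives
$$
|\psi(y)|\le\int_0^\infty s^\nu e^{-\frac12s^2\cos2\delta-s|y|\sin\delta}\,ds
\le\frac{C}{(|y|\sin\delta)^{\kappa}}\Big(\frac2{\cos2\delta}\Big)^{\frac{\nu-\kappa+1}2}\Gamma\Big(\frac{\nu-\kappa+1}2\Big).
$$
The right side is finite for each $\nu\ge M$. As $\nu\to\infty$, we have $\sin\delta\sim\nu^{-1/2}$ and $(\cos2\delta)^{-\nu/2}\to e$. By Stirling's formula, the coefficient of $|y|^{-\kappa}$ and the norm $\|\psi\|_{L^2}$ are then both of order $(\nu/e)^{\nu/2}$. This proves (12) uniformly in $\nu$.

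In particular, the bounded continuous function $\psi_G$ is integrable. Since $\eta_{\psi_G}=\eta$, it is a profile for $\sigma$.

**Step 2: the weighted bound.** Estimate (8) holds for any $c$ and does not use the support of $\psi$. With $c=3\rho$ and (12), it bounds the contribution of $\{|b|\le2\rho\langle w\rangle\}$ to (5) by $27\rho^2\|\psi\|_{L^2}^2\|f\|_{P+1,Q+1}^2$.

On the complement we argue as in [5]. There $|w\cdot z-b|\ge|b|/2$ on the support of $f$, so (12) gives
$$
|\mathcal R_\psi f(w,b)|\le C\|\psi\|_{L^2}\|f\|_{L^1}|b|^{-\kappa}.
$$
In this region we also have $|b|>2$ and $\langle w\rangle\le|b|$. For fixed $b$, the integral in $w$ of the weight in (5) is therefore at most $C|b|^{2P+2Q+2+n}=C|b|^{2M}$. So the complement contributes at most
$$
C\|\psi\|_{L^2}^2\|f\|_{L^1}^2\int_{|b|>2}|b|^{-3/2}\,db\le C\|\psi\|_{L^2}^2\|f\|_{0,0}^2,
$$
where we used Cauchy–Schwarz on the support of $f$. Adding the two contributions and absorbing $C$ in $C_\Omega$ completes the proof. ∎
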